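# ANCHORED QUANTILE MERGING FOR EXACT AND ASYMPTOTICALLY OPTIMAL TRANSDUCTIVE CONFORMAL CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A joint prediction set for $n$ test points is usually calibrated by cutting $m$ samples into $J=m/n$ disjoint groups. Regrouping uses the samples better, but the bootstrap can undercover, and merging folds by majority vote requires halving the error level. We give a merging rule with neither defect. The folds share a few groups, called anchors, and their quantiles are averaged by rank among the anchor scores. For exchangeable data and any group score without ties, the result is one randomized threshold with coverage exactly $1-\alpha$. For i.i.d. data and continuously distributed scores, its conditional coverage is below that of a single partition in convex order, at every sample size. As $J\to\infty$, with suitably many folds and anchors, its variance is $(v+o(1))/J$ uniformly over group sizes, scores and distributions, where $v$ is an explicit projection variance. No exactly calibrated threshold improves this leading term, even at one distribution. For finite label sets and the true log-likelihood score, under mild regularity, the expected set size is optimal among all valid predictors, including full conformal prediction. This holds up to $o(1/m)$ for fixed $n$, and up to a factor $1+o(1)$ when $n^2/m\to\beta\in(0,\infty)$. In the second regime, partitioning is worse by a factor exponential in $\beta$.

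## 1 INTRODUCTION

Transductive conformal prediction returns one set of label vectors for a group of $n$ test inputs (Vovk, 2013). Its full version runs a separate permutation test for each candidate vector. Its split version, TSCP (Behboodi et al., 2025), compares all candidates with one precomputed threshold, which allows pruning by dynamic programming. TSCP finds this threshold from one partition of the calibration data, so it sees very few of the groups that the data could form.

Anonymous (2026) asks whether the resulting loss can be recovered without giving up coverage, and proposes merging the quantiles of bootstrapped folds. Two obstacles remain. The coverage correction in that work is derived for $n=1$ and can fail for groups (Section 3). Moreover, even valid folds must be run at level $\alpha/2$ before majority voting or arithmetic p-value averaging. Approximate coverage does not settle the question either. For fixed $n$, partitioning costs order $1/m$ in expected set size, and so does excess coverage of order $1/m$.

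We answer the question with a new merging rule, and we show that it recovers asymptotically as much as can be recovered.

- **Exactness and dominance.** For any tie-free score, the merged quantile has coverage exactly $1-\alpha$. For i.i.d. data, no convex risk of its conditional coverage exceeds that of TSCP, and none increases when a fold is added (Theorem 3.1).
- **Optimal stability.** We find the leading term of the variance of its conditional coverage as $m/n\to\infty$, assuming only i.i.d. data and a continuous score distribution. We prove a matching lower bound at every such distribution (Theorems 4.1 and 4.2).
- **Optimal size.** For classification with the true log-likelihood score, under mild regularity, no valid predictor has asymptotically smaller sets, whether $n$ is fixed or of order $\sqrt m$ (Theorems 4.3 and 4.4).

**Notation.** We fix $\alpha\in(0,1)$ and write $p=1-\alpha$ and $\nu=\alpha(1-\alpha)$. The norm $\|\cdot\|$ is the $L^2$ norm. The standard normal density is $\phi$, and its $u$-quantile is $z_u$.

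**Preliminaries.** The samples $Z_i=(X_i,Y_i)$ are calibration data for $i\le m$ and test data for $m<i\le m+n$. We take $m=Jn$. For other $m$, our rule can drop the leftover samples, and our lower bounds apply after rounding $J$ up.

A group score is a fixed measurable function $t:(\mathcal X\times\mathcal Y)^n\to\mathbb R$, not necessarily additive or symmetric. The test score is $T=t(Z_{m+1}^{m+n})$. A *threshold rule* computes $q$ from the calibration data and independent randomness, and returns all label vectors with score at most $q$.

Except in Theorem 3.1(a), **the samples are i.i.d. with law $P$, and the CDF $F$ of $T$ is continuous.** Let $Q=F^{-1}$, with $Q(0)=-\infty$ and $Q(1)=+\infty$. The conditional coverage of a threshold $q$ is $F(q)$.

TSCP uses the $j$-th smallest score of $J$ disjoint groups, read as $-\infty$ for $j=0$ and $+\infty$ for $j=J+1$. We use the smoothed rank
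$$j=\lfloor (J+1)p+\xi'\rfloor,\qquad \xi'\sim\mathrm{Unif}(0,1),\tag{1}$$
which gives coverage exactly $p$. Its sets are contained in those of the usual rank $\lceil (J+1)p\rceil$. Given $1\le j\le J$, the conditional coverage $U_1$ of TSCP has law $\mathrm{Beta}(j,J+1-j)$ (Vovk, 2012).

In statements about set size, $\mathcal Y$ is finite. Following Anonymous (2026), the coverage-efficiency function $g(u)$ is the expected set size at threshold $Q(u)$. The *likelihood score* is $t=-\sum_i\log P(y_i\mid x_i)$, where we assume $P(y\mid x)>0$. For this score, every predictor $\Gamma$ satisfies
$$\mathbb E|\Gamma|=\mathbb E\big[\mathbf 1\{Y_{m+1}^{m+n}\in\Gamma\}\,e^{T}\big],\qquad\text{and}\qquad g(u)=\int_0^u e^{Q(x)}\,dx.\tag{2}$$
In particular, $g$ is then convex.

## 2 RELATED WORKS

The closest works are Behboodi et al. (2025) and Anonymous (2026). Lee et al. (2024) obtain valid bounds from unpartitioned data for monotone functions of individual scores, and Gazin et al. (2025) combine individual conformal p-values. Our rule needs no such structure. Quantiles over all groups are the U-quantiles of Serfling (1984). The variances of complete and incomplete U-statistics go back to Hoeffding (1948) and Blom (1976). That theory suggests the variance to aim for, but does not give exact coverage.

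The factor two for averaged p-values and for majority vote is tight under arbitrary dependence (Vovk & Wang, 2020; Gasparin & Ramdas, 2024). Guo & Shah (2025) avoid it by subsampling, with asymptotic guarantees. Gasparin & Ramdas (2024) also give a randomized vote that preserves coverage. For nested sets, it amounts to choosing one fold at random, and it is the case of our rule with no anchors.

Hoff (2023) and Tibshirani et al. (2026) prove optimality of conformal prediction for one test point by a conditional Neyman–Pearson argument. We apply that idea to the anchors and the test group, and combine it with Rao–Blackwell averaging. Our lower bounds use a two-point change of measure in the style of Chapman & Robbins (1951).

## 3 ANCHORED MERGING FOR TRANSDUCTIVE CONFORMAL PREDICTION

**The bootstrap can undercover.** Take $m=200$, $n=20$ and $\alpha=0.1$, and let $t$ be the maximum of continuously distributed individual scores. The corrected level of Anonymous (2026, Proposition 4.2) is $(m+1)p/m=0.9045$. Since $0.99^{20}<0.9045<0.995^{20}$, the exact bootstrap quantile is the second largest calibration score. Its coverage is $(200\cdot199)/(220\cdot219)<0.83$.

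**The merging rule.** Given fold quantiles $q_1,\dots,q_K$, we would like a threshold whose coverage is the average of the $F(q_k)$. Since $F$ is unknown, we measure position by rank among $L$ anchor scores $\mathcal A=\{A_1,\dots,A_L\}$. Put
$$r(x)=\#\{i:A_i<x\},\qquad N(x)=\#\{i:A_i\le x\},\qquad c_k(x)=N(q_k)+\mathbf 1\{x\le q_k,\ q_k\notin\mathcal A\}.$$
With an independent $\xi\sim\mathrm{Unif}(0,1)$, the merged quantile is
$$\boxed{\ \widehat q=\sup\Big\{x\in\mathbb R:\ r(x)+\xi\le\frac1K\sum_{k=1}^K c_k(x)\Big\}.\ }\tag{3}$$
It lies between the smallest and the largest $q_k$ (Lemma A.1).

A few anchors estimate $F$ poorly. However, the $q_k$ are close to each other, so the estimation error is almost the same at all of them and cancels. The indicator in $c_k$ and the variable $\xi$ make the coverage exact.

**Algorithm 1** Anchored quantile merging

*Input:* $m=Jn$ samples, a score $t$, a level $\alpha$, and integers $0\le L<J$ and $K\ge1$.

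1. Draw the rank $j$ from eq. 1.
2. Cut the first $Ln$ samples into $L$ groups, with scores $A_1,\dots,A_L$.
3. Independently for $k=1,\dots,K$, permute the other samples uniformly at random and cut them into $J-L$ groups. Let $q_k$ be the $j$-th smallest among their scores and $A_1,\dots,A_L$.
4. Return $\widehat q$ from eq. 3.

Each fold is a run of TSCP on all the data, including the anchors. Calibration takes at most $KJ$ score evaluations, and inference is the same as in TSCP. For $n=1$ the folds coincide, and we recover split conformal prediction. We write $U=F(\widehat q)$ and $U_k=F(q_k)$, and denote the resulting set by $\widehat\Gamma$.

**Theorem 3.1.** The following hold for all $n,J,L,K$ and every score $t$.

(a) If the $m+n$ samples are exchangeable and disjoint groups have almost surely distinct scores, then
$$\mathbb P(T\le\widehat q)=1-\alpha.$$

(b) If the samples are i.i.d. and $F$ is continuous, then for every continuous convex $\psi:[0,1]\to\mathbb R$,
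$$\boxed{\ \mathbb E\psi(U)\le\mathbb E\psi(U_1).\ }$$
Moreover, the left side is non-increasing in $K$.

The proof is in Appendix A. Ties in (a) can be handled by attaching an independent uniform variable to each group and comparing lexicographically.

Part (b) applies to the variance, to the expected shortfall $\mathbb E(p-U)_+$, and to all exponential moments. It also shows that $\widehat\Gamma$ is no larger on average than the TSCP set whenever $g$ is continuous and convex, as it is for the likelihood score.

**Merging arbitrary quantiles.** Eq. 3 also applies to thresholds from any other source. Consider randomized rules that map $(q_1,\dots,q_K,A_1,\dots,A_L)$ to a threshold $q'$. Call such a rule *lossless* if
$$\mathbb EF(q')=\frac1K\sum_kF(q_k)$$
for all fixed real $q_k$ and all continuous $F$, when the anchors are i.i.d. from $F$. A lossless rule preserves the average coverage of arbitrarily dependent folds, provided they are independent of the anchors.

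**Proposition 3.2.** The rule in eq. 3 is lossless. For every lossless rule $q'$ with the same number of anchors, all fixed $q_k$, all continuous $F$ and all continuous convex $\psi$,
$$\mathbb E\psi(F(\widehat q))\le\mathbb E\psi(F(q')).$$

The proof is in Appendix A. For $L=0$, eq. 3 selects a uniformly random fold. Thus, without anchors, no lossless rule improves on that choice.

## 4 IMPACT OF DATA REUSE ON COVERAGE AND EFFICIENCY

Let $I=\mathbf 1\{T\le Q(p)\}$ be the coverage indicator of the oracle threshold. Define
$$h(z)=\frac1n\sum_{i=1}^n\big(\mathbb E[I\mid Z_{m+i}=z]-p\big),\qquad v=n\,\mathbb Eh(Z_1)^2.\tag{4}$$
The number $v$ is the part of $\mathrm{Var}(I)=\nu$ explained by a sum of identical per-sample effects. We have $v=\nu$ for $n=1$, and $v<\nu$ for every score when $n\ge2$ (Lemma B.2).

**Impact on conditional coverage.** For TSCP, $J\,\mathrm{Var}(U_1)\to\nu$. Anchored merging replaces $\nu$ by $v$.

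**Theorem 4.1.** Let $\sqrt J\le L<J$ and $\varepsilon=1/K+L/J+\sqrt J/L$. There is an absolute constant $C$ such that
$$\boxed{\ |J\,\mathrm{Var}(U)-v|\le C\varepsilon\ }\qquad\text{and}\qquad J\,\Big\|U-p+\frac1J\sum_{i=1}^mh(Z_i)\Big\|^2\le C\varepsilon.\tag{5}$$
For any number of folds, we also have
$$\Big|J\,\mathrm{Var}(U)-v-(\nu-v)\Big(\frac LJ+\frac{1-L/J}{K}\Big)\Big|\le \frac{CJ^{1/4}}{\sqrt L}.\tag{6}$$

The proof is in Appendix B. The choice $L=\lceil J^{3/4}\rceil$ and $K=\lceil J^{1/4}\rceil$ gives $\varepsilon=O(J^{-1/4})$ and requires no knowledge of $t$ or $P$.

**A lower bound for all predictors.** Call a predictor *valid* if its coverage is at least $p$ under every i.i.d. law for which the fixed score $t$ is continuously distributed. It may be randomized, need not be a threshold rule, and may be designed with knowledge of $P$. Let $\chi$ be its coverage indicator, and let $V=F(T)$. Define its excess coverage and its distance from the oracle by
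$$b=\mathbb E\chi-p,\qquad D=2\,\mathbb E\big[|\chi-I|\,|V-p|\big].$$
For a threshold rule $q$, integrating over $V$ gives $D=\mathbb E(F(q)-p)^2$.

**Theorem 4.2.** Every valid predictor satisfies, at every $P$ with continuous $F$,
$$\boxed{\ JD\ge v-3J^{-1/4}-2(b^2J)^{1/3}.\ }$$
In particular, every valid threshold rule with coverage exactly $p$ at $P$ has $J\,\mathrm{Var}(F(q))\ge v-3J^{-1/4}$.

The proof is in Appendix C.

For sums of a fixed individual score with finite positive variance, $v\to\phi(z_p)^2$ as $n\to\infty$ (Lemma B.2). For such scores, with $n$ and $J$ both large, the best possible reuse therefore divides the variance by
$$R_\alpha=\alpha(1-\alpha)/\phi(z_p)^2.$$
This is about $2.9$, $4.5$ and $13.9$ for $\alpha=0.1$, $0.05$ and $0.01$. The variance stays of order $n/m$, so the order $1/m$ found for $n=1$ does not carry over to growing groups.

**Impact on efficiency.** We first keep the group size fixed.

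**Theorem 4.3.** Fix $n$, $t$ and $P$, with $\mathcal Y$ finite. Let $J\to\infty$ and $\varepsilon\to0$.

(a) If $g(u)=g(p)+g_1(u-p)+\frac12g_2(u-p)^2+o((u-p)^2)$ as $u\to p$, then
$$\mathbb E|\widehat\Gamma|=g(p)+\frac{g_2v}{2J}+o(1/J).$$
TSCP satisfies the same formula with $\nu$ in place of $v$.

(b) Suppose that $t$ is the likelihood score and that $F$ has a positive derivative at $Q(p)$. Then (a) applies with $g_2=e^{Q(p)}/F'(Q(p))$, and every sequence of valid predictors $\Gamma$ satisfies
$$\mathbb E|\Gamma|\ge g(p)+\frac{g_2v}{2J}-o(1/J).$$

When the groups grow, calibration affects the leading term of the size.

**Theorem 4.4.** Fix $P$, with $\mathcal Y$ finite, and use the likelihood score. Suppose that $-\log P(Y\mid X)$ has a continuous distribution, and let $\sigma^2$ be its variance. Let $n\to\infty$ with $n^2/m\to\beta\in(0,\infty)$ and $\varepsilon\to0$. Then
$$\boxed{\ \frac{\mathbb E|\widehat\Gamma|}{g(p)}\to e^{\beta\sigma^2/2},\qquad \frac{\mathbb E|\Gamma_{\mathrm{TSCP}}|}{g(p)}\to e^{R_\alpha\beta\sigma^2/2}.\ }$$
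Every sequence of valid predictors satisfies $\liminf\mathbb E|\Gamma|/g(p)\ge e^{\beta\sigma^2/2}$.

Both theorems are proved in Appendix D. In the setting of Theorem 4.4, halving the error level multiplies the oracle size by $e^{\Theta(\sqrt n)}$ (eqs. 13 and 14). That is far more than partitioning itself costs.

## 5 LIMITATIONS

The rule is randomized. Theorem 3.1 holds at every sample size, but the optimality statements need $J\to\infty$, and the remainders that we prove decay slowly. With about ten groups, we guarantee no loss against TSCP but do not quantify a gain. When $v=0$, we show that the variance is $o(1/J)$ without finding its optimal order. The lower bounds on set size require the true likelihood, although those on conditional coverage do not. We report no experiments.

## A EXACTNESS AND DOMINANCE

**Lemma A.1.** Suppose that the anchors are distinct. A real $x$ satisfies the inequality in eq. 3 if and only if $x\le\widehat q$. If $\widehat q$ is finite, it is an anchor or a fold quantile. Moreover,
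$$\min_kq_k\le\widehat q\le\max_kq_k,\qquad \Big|N(\widehat q)-\frac1K\sum_kN(q_k)\Big|\le2.$$

*Proof.* Both sides of the inequality are left-continuous step functions, with jumps only at anchors and fold quantiles. The left side is non-decreasing and the right side is non-increasing. This proves the first two claims.

We have $c_k(x)\ge r(x)+1$ for $x\le q_k$, and $c_k(x)\le r(x)$ for $x>q_k$. This gives the bounds on $\widehat q$.

Let $\bar N$ be the average of the $N(q_k)$. If $\widehat q$ is finite, the inequality holds at $\widehat q$, so $N(\widehat q)\le r(\widehat q)+1\le\bar N+2$. It fails just to the right of $\widehat q$, so $N(\widehat q)+\xi>\bar N$. If $\widehat q=+\infty$, then $L-1\le\bar N\le L$. If $\widehat q=-\infty$, then $0\le\bar N<1$. ∎

### A.1 Proof of Theorem 3.1

Condition on the rank $j$, the permutations, the non-anchor calibration samples, and the unordered set
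$$\mathcal T=\{T,A_1,\dots,A_L\}=\{x_0<\dots<x_L\}.$$
The test group and the anchor groups are exchangeable. Hence the index $r=r(T)$, which satisfies $T=x_r$, is conditionally uniform on $\{0,\dots,L\}$.

Add $T$ to the $J$ scores of fold $k$. Let $d_k$ count the elements of $\mathcal T$ among the $j$ smallest of these $J+1$ numbers. This count is fixed by the conditioning, and fold $k$ covers $T$ if and only if $r<d_k$.

We claim that $d_k=c_k(T)$. For $j=0$ and $j=J+1$, this is immediate. Otherwise, the $j$ smallest scores of the fold contain $N(q_k)$ anchors. If $T>q_k$, adding $T$ leaves these scores unchanged. If $T<q_k$, then $T$ replaces $q_k$ among them, which raises the count by one unless $q_k$ is an anchor. This proves the claim.

By Lemma A.1, $T\le\widehat q$ if and only if $r+\xi\le\bar d$, where $\bar d=K^{-1}\sum_kd_k$. The variable $r+\xi$ is conditionally uniform on $(0,L+1)$. For a bounded non-decreasing function $w$, put
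$$\Psi(d)=\frac1{L+1}\int_0^dw(x_{\lfloor y\rfloor})\,dy,\qquad 0\le d\le L+1.$$
The conditional means of $w(T)\mathbf 1\{T\le\widehat q\}$ and $w(T)\mathbf 1\{T\le q_k\}$ are $\Psi(\bar d)$ and $\Psi(d_k)$. Since $\Psi$ is convex, Jensen's inequality gives
$$\mathbb E[w(T)\mathbf 1\{T\le\widehat q\}]\le\frac1K\sum_k\mathbb E[w(T)\mathbf 1\{T\le q_k\}].\tag{7}$$
For $w=1$, the function $\Psi$ is linear and equality holds. Each fold has coverage $\mathbb Ej/(J+1)=p$, which proves (a).

For (b), it suffices by uniform approximation to treat Lipschitz convex $\psi$. As $V=F(T)$ is uniform, every threshold $q$ independent of $T$ satisfies
$$\mathbb E\psi(F(q))=\psi(0)+\mathbb E[\psi'(V)\mathbf 1\{T\le q\}].\tag{8}$$
Now apply eq. 7 with $w=\psi'\circ F$.

Finally, the mean of $d_1,\dots,d_{K+1}$ is the average of its $K+1$ leave-one-out means. Each of these corresponds to a run of the algorithm with $K$ folds. Convexity of $\Psi$ therefore gives monotonicity in $K$. ∎

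### A.2 Proof of Proposition 3.2

A fixed $q_k$ is almost surely not an anchor, so $c_k(T)=d_k:=\#\{x\in\mathcal T:x\le q_k\}$. The preceding proof applies with this $d_k$ and shows that eq. 3 is lossless.

Let $q'$ be another lossless rule. Let $\pi_r(\mathcal T)$ be its probability of covering $T=x_r$ when the anchors are the other elements of $\mathcal T$, in uniformly random order. The bounded symmetric function $\delta=\sum_r\pi_r-\bar d$ has mean zero under every atomless i.i.d. law.

We use the classical completeness argument (Halmos, 1946). For Borel sets $B_0,\dots,B_L$ and $\lambda_i\ge0$, the integral of $\delta$ against the $(L+1)$-fold product of $\sum_i\lambda_iF(\cdot\cap B_i)$ vanishes. The coefficient of $\lambda_0\cdots\lambda_L$ shows that $\delta$ integrates to zero on $B_0\times\dots\times B_L$. Hence $\delta=0$ almost surely.

Among weights $\pi_r\in[0,1]$ with sum $\bar d$, the sum $\sum_r\pi_rw(x_r)$ is smallest when the lowest indices are filled first. Its minimum is $(L+1)\Psi(\bar d)$. Eq. 8 completes the proof. ∎

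## B VARIANCE OF THE CONDITIONAL COVERAGE

The first lemma is an oscillation bound of the type used by Bahadur (1966). The martingale in its proof also appears in Reeve (2024).

**Lemma B.1.** Let $G(u)$ be the empirical CDF of $\ell$ independent uniform variables, minus $u$. Let $X\in[0,1]$ depend on these variables arbitrarily. If $\|X-p\|\le\delta$ and $\ell\delta\ge1$, then
$$\|G(X)-G(p)\|\le13\sqrt{\delta/\ell}.$$

*Proof.* Let $N_s$ count the points in $[0,s]$, and let $a>-1$. By binomial thinning, $(1+a/s)^{N_s}$ is a nonnegative martingale as $s$ decreases from $1$ towards $\max(0,-a)$. Its mean is $(1+a)^\ell\le e^{\ell a}$. We also have $\log(1+a/s)\ge a/(s+a)$.

Fix $\lambda\in(0,1)$ and $y>0$. Suppose that $N_s/\ell>(1+\lambda)s+y$ for some $s$. With $a=y/(1+\lambda)$, the martingale then reaches $e^{\ell(1+\lambda)a}$. By the maximal inequality, this has probability at most $e^{-\lambda\ell y/2}$.

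Suppose instead that $N_s/\ell<(1-\lambda)s-y$ for some $s$. With $a=-y/(1-\lambda)$, we then have $s+a>0$, and the martingale reaches $e^{\ell(1-\lambda)a}$. This has probability at most $e^{-\lambda\ell y}$.

The counts to the right and to the left of $p$ each have the law of a restriction of $(N_s)$. Thus
$$Y=\sup_u\big(|G(u)-G(p)|-\lambda|u-p|\big)$$
satisfies $\mathbb P(Y>y)\le4e^{-\lambda\ell y/2}$, and so $\|Y\|\le6/(\lambda\ell)$. It follows that $\|G(X)-G(p)\|\le\lambda\delta+6/(\lambda\ell)$. Take $\lambda=1/(2\sqrt{\ell\delta})$. ∎

Put $\Sigma=\sum_{i\le m}h(Z_i)$ and $\Sigma'=\sum_{i>m}h(Z_i)$. Let $\Pi$ be the orthogonal projection onto the variables $\sum_{i>m}f(Z_i)$ with $\mathbb Ef(Z_1)=0$. From eq. 4,
$$|h|\le1,\qquad \Pi I=\Sigma',\qquad \mathbb E[I\Sigma']=\|\Sigma'\|^2=v,\qquad\|\Sigma\|^2=Jv.\tag{9}$$

**Lemma B.2.** We have $v\le\nu$, with equality if and only if $n=1$. If $t=\sum_iS(Z_i)$, with $S$ and $P$ fixed and $0<\mathrm{Var}\,S(Z_1)<\infty$, then $v\to\phi(z_p)^2$ as $n\to\infty$.

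*Proof.* The inequality holds because $\Pi$ is a projection. Equality means that $I-p=\Sigma'$, which is true for $n=1$. For $n\ge2$ it is impossible, since a sum of $n$ non-degenerate i.i.d. variables has at least three support points.

For the limit, standardize $S$. Let $B_n=T/\sqrt n$, let $B_n'$ omit one summand, and let $B$ be standard normal. Take a smooth compactly supported $\psi$. The function
$$z\mapsto\sqrt n\,\mathbb E\big[\psi(B_n'+S(z)/\sqrt n)-\psi(B_n')\big]$$
is bounded by a multiple of $|S(z)|$ and converges pointwise to $S(z)\mathbb E\psi'(B)$. By dominated convergence,
$$\|\Pi\psi(B_n)\|\to|\mathbb E\psi'(B)|=|\mathbb E[B\psi(B)]|.$$
By the central limit theorem, $\|I-\psi(B_n)\|\to\|\mathbf 1\{B\le z_p\}-\psi(B)\|$, and this limit can be made arbitrarily small. Hence $\sqrt v\to|\mathbb E[B\mathbf 1\{B\le z_p\}]|=\phi(z_p)$. ∎

### B.1 Proof of Theorem 4.1

**Linearization.** The Beta law and Theorem 3.1 give $\|U-p\|\le\|U_k-p\|\le J^{-1/2}$. Apply $F$ to all scores. Let $G_0$ and $G_k$ be the centered empirical CDFs of the anchors and of fold $k$. They are built from $L$ and $J$ independent uniform variables, respectively. Lemma A.1 and eq. 1 give, almost surely,
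$$\Big|U+G_0(U)-\frac1K\sum_k\big(U_k+G_0(U_k)\big)\Big|\le\frac2L,\qquad|U_k+G_k(U_k)-p|\le\frac2J.$$
Use Lemma B.1 to replace the argument of every $G_0$ and $G_k$ by $p$. The two terms $G_0(p)$ cancel. With $W=K^{-1}\sum_kG_k(p)$, we obtain
$$\|U-p+W\|\le\frac{26}{J^{1/4}\sqrt L}+\frac2L+\frac{13}{J^{3/4}}+\frac2J\le\frac{43}{J^{1/4}\sqrt L}.\tag{10}$$

**Variance of the linear term.** Let $M=J-L$. Let $S_k$ be the sum of $\mathbf 1\{t\le Q(p)\}-p$ over the non-anchor groups of fold $k$, so that $\mathrm{Var}(S_k)=M\nu$. Given the data, the $S_k$ are i.i.d. Their conditional mean is $M$ times a complete U-statistic on $Mn$ samples.

Let $e_d$ be the variance of the order-$d$ part in the Hoeffding decomposition of the symmetrized kernel. Then $e_1=v$ and $\sum_de_d\le\nu$. Hoeffding's (1948) variance formula gives, for $k\ne k'$,
$$\mathrm{Cov}(S_k,S_{k'})=M^2\sum_{d=1}^ne_d\binom nd\Big/\binom{Mn}d\ \in\ [Mv,\ Mv+\nu],$$
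because the ratio of binomial coefficients is at most $M^{-d}$, with equality for $d=1$. The anchors contribute an independent sum of variance $L\nu$. Therefore
$$0\le J\|W\|^2-v-(\nu-v)\Big(\frac LJ+\frac{1-L/J}K\Big)\le\frac\nu J.$$
Together with eq. 10, this proves eq. 6.

**Using exactness.** By eq. 9, $\mathbb E[W\Sigma]=v$. Hence $J\|W-\Sigma/J\|^2=J\|W\|^2-v\le\varepsilon$. With eq. 10, this proves the second bound in eq. 5.

Let $\chi=\mathbf 1\{T\le\widehat q\}$. Theorem 3.1(a) applies to the law $(1+\theta h)P$ for $|\theta|\le1$, so
$$\mathbb E\Big[\chi\prod_{i=1}^{m+n}(1+\theta h(Z_i))\Big]=p.$$
The coefficient of $\theta$ must vanish. Thus $\mathbb E[(U-p)\Sigma]=-\mathbb E[\chi\Sigma']=-v-\mathbb E[(\chi-I)\Sigma']$, and
$$J\|U-p+\Sigma/J\|^2=J\,\mathrm{Var}(U)-v-2\,\mathbb E[(\chi-I)\Sigma'].$$
Since $\|\chi-I\|^2=\mathbb E|U-p|\le J^{-1/2}$, the last term has absolute value at most $J^{-1/4}\le\varepsilon$. This proves the first bound in eq. 5. ∎

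## C LOWER BOUND FOR VALID PREDICTORS

Fix a valid predictor and put $\Delta=\chi-I$. Almost surely, $\Delta\in\{0,1\}$ when $V>p$, and $\Delta\in\{-1,0\}$ when $V\le p$.

**Lemma C.1.** Let $0<s\le\sqrt{Jv}$, $\theta=s/\sqrt{Jv}$ and $\Lambda=\prod_{i\le m}(1-\theta h(Z_i))$. Then $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2\le e^{s^2}$, $\mathbb E\Lambda^4\le e^{11s^2}$, and
$$\frac{\sqrt J}s\,\mathbb E[\Delta\Lambda]\ge\sqrt v-\frac s{2\sqrt J}-e^{s^2}\sqrt{\mathbb E|\Delta|}.$$

*Proof.* The moment bounds follow by expanding each factor and using $|\theta h|\le1$ and $m\theta^2\mathbb Eh^2=s^2$.

Let $\Lambda'=\prod_{i>m}(1-\theta h(Z_i))$ and $x=s^2/J\le1$. Products of $h(Z_i)$ over different index sets are orthogonal, so
$$\|\Lambda'-1\|^2\le e^x-1\le xe^{s^2},\qquad\|\Lambda'-1+\theta\Sigma'\|^2\le e^x-1-x\le x^2.$$
By eq. 9 and $\|I-p\|\le1/2$, we get $\mathbb E[I\Lambda']\le p-\theta v+x/2$. Validity under the law $(1-\theta h)P$ gives
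$$p\le\mathbb E[\chi\Lambda\Lambda']=\mathbb E[I\Lambda']+\mathbb E[\Delta\Lambda]+\mathbb E[\Delta\Lambda(\Lambda'-1)].$$
As $\Lambda$ and $\Lambda'$ are independent, Cauchy–Schwarz bounds the last term by $e^{s^2}\sqrt{x\,\mathbb E|\Delta|}$. Rearrange and divide by $\sqrt x$. ∎

### C.1 Proof of Theorem 4.2

We prove a localized inequality, which Appendix D also uses. For $\eta\in(0,1]$, define
$$\Delta_\eta=\Delta\mathbf 1\{|V-p|\le\eta\},\qquad D_\eta=2\,\mathbb E[|\Delta_\eta||V-p|],\qquad\rho_\eta=\mathbb P(\Delta\ne\Delta_\eta).$$
For $\lambda>0$,
$$\Delta_\eta(\Lambda-1)\le\lambda|\Delta_\eta||V-p|+\big(\mathrm{sgn}(V-p)(\Lambda-1)-\lambda|V-p|\big)_+.$$
The variable $V$ is uniform and independent of $\Lambda$. Given $\Lambda$, the last term is nonzero on only one side of $p$, so its mean is at most $\|\Lambda-1\|^2/(2\lambda)$. Optimizing over $\lambda$ yields
$$\mathbb E[\Delta_\eta(\Lambda-1)]\le\sqrt{D_\eta}\,\|\Lambda-1\|\le se^{s^2/2}\sqrt{D_\eta}.$$
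Similarly, $|\Delta|\le\lambda|\Delta||V-p|+(1-\lambda|V-p|)_+$ yields $\mathbb E|\Delta|\le\sqrt{2D}$.

For $s\le1$, Hölder's inequality and the fourth moment bound give $\mathbb E[(\Delta-\Delta_\eta)(\Lambda-1)]\le17\rho_\eta^{3/4}$. Since $\mathbb E\Delta=b$, Lemma C.1 now implies, whenever $Jv\ge1$ and $0<s\le1$,
$$\sqrt v\le e^{s^2/2}\sqrt{JD_\eta}+e\,(2D)^{1/4}+\frac1{2\sqrt J}+\frac{\sqrt J}s\big(b+17\rho_\eta^{3/4}\big).\tag{11}$$

The theorem is trivial unless $Jv\ge1$, $JD<v\le1/4$ and $b^2J\le1$, so assume all three. Take $\eta=1$, for which $D_\eta=D$ and $\rho_\eta=0$. Using $e^{s^2/2}\le1+s^2$, we get
$$v-JD\le\sqrt v-\sqrt{JD}\le\frac{s^2}2+\frac{b\sqrt J}s+3J^{-1/4}.$$
Choose $s=(b\sqrt J)^{1/3}$, or let $s\downarrow0$ if $b=0$. ∎

## D EXPECTED SET SIZE

Each threshold of Algorithm 1 is infinite or equals one of finitely many scores with law $F$. Hence $Q(F(\widehat q))=\widehat q$ almost surely, and $\mathbb E|\widehat\Gamma|=\mathbb Eg(U)$. Likewise, $\mathbb E|\Gamma_{\mathrm{TSCP}}|=\mathbb Eg(U_1)$. Hoeffding's inequality for binomial variables gives
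$$\mathbb P(|U_1-p|>y)\le2\exp\big(-2J(y-1/J)_+^2\big).\tag{12}$$

### D.1 Proof of Theorem 4.3

(a) Since $g$ is bounded, its Taylor remainder is $\omega(u)(u-p)^2$, with $\omega$ bounded and $\omega(u)\to0$ as $u\to p$. Theorem 3.1(b) and eq. 12 give $\mathbb E(U-p)^4=O(J^{-2})$. By Cauchy–Schwarz, the expected remainder is $o(1/J)$. The linear term has mean zero, and Theorem 4.1 gives the quadratic term. The same argument applies to $U_1$.

(b) The function $w=e^Q$ is non-decreasing, and its derivative at $p$ is $g_2>0$. By eq. 2, $g$ has the required expansion, and
$$\mathbb E|\Gamma|-g(p)=w(p)\,b+\mathbb E\big[|\Delta|\,|w(V)-w(p)|\big]\ge0.$$
This settles the case $v=0$, so let $v>0$. Fix $0<g'<g_2$. Choose $\eta$ such that $|w(u)-w(p)|\ge g'\min(|u-p|,\eta)$ for all $u$. Then
$$\mathbb E|\Gamma|-g(p)\ge w(p)\,b+g'\,(D_\eta/2+\eta\rho_\eta).$$
It suffices to consider subsequences on which the left side is $O(1/J)$. Along them, $b$, $D_\eta$, $\rho_\eta$ and $D\le D_\eta+2\rho_\eta$ are all $O(1/J)$. Eq. 11 then gives $\liminf JD_\eta\ge e^{-s^2}v$ for every $s\in(0,1]$. Let $s\downarrow0$ and then $g'\uparrow g_2$. ∎

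### D.2 Proof of Theorem 4.4

Here $n/J\to\beta$, and constants may depend on $P$, $\alpha$ and $\beta$.

**The size function near $p$.** The variable $S=-\log P(Y\mid X)$ is nonnegative and non-lattice. It has all moments, because $\mathbb Ee^S=|\mathcal Y|$. Let $\kappa$ be its skewness divided by six. By the Edgeworth expansion for non-lattice laws with a third moment (Feller, 1971, XVI.4, Theorem 1), the standardized sum has CDF
$$\Phi(x)+\kappa(1-x^2)\phi(x)/\sqrt n+o(n^{-1/2}),$$
uniformly in $x$. Inverting gives, uniformly on compact subsets of $(0,1)$,
$$Q(u)=n\,\mathbb ES+\sigma\sqrt n\,z_u+\sigma\kappa(z_u^2-1)+o(1).\tag{13}$$
Let $a=\sigma/\phi(z_p)$. For $-p\sqrt n<y<\alpha\sqrt n$, define
$$w_n(y)=\exp\big(Q(p+y/\sqrt n)-Q(p)\big).$$
Integrals of $w_n$ are restricted to this range. Eq. 13 gives the following, for large $n$ and some $c>0$.

1. $w_n(y)\to e^{ay}$ locally uniformly.
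2. $w_n(y)\ge e^{cy-1}$ for $y\ge0$, and $w_n(y)\le e^{cy+1}$ for $y\le0$.
3. For each $u_0\in(p,1)$, there is $C_0$ such that $w_n(y)\le e^{C_0y+1}$ for $0\le y\le(u_0-p)\sqrt n$.

For item 2, first apply eq. 13 on $[p/2,(1+p)/2]$. Then extend to the full range by comparing $y$ with $y/2$, using monotonicity, and halving $c$.

By eq. 2 and dominated convergence, locally uniformly in $x$,
$$\sqrt n\,e^{-Q(p)}g(p+x/\sqrt n)=\int_{y\le x}w_n(y)\,dy\to\frac{e^{ax}}a.\tag{14}$$
In particular, $g(p+x/\sqrt n)/g(p)\to e^{ax}$.

**The two limits.** The variable $\Sigma/\sqrt J$ is a sum of independent centered terms bounded by $J^{-1/2}$. Its variance is $v$, which tends to $\phi(z_p)^2$ by Lemma B.2. Lindeberg's theorem with eq. 5, and the Beta law for $U_1$, give
$$\sqrt n(U-p)\xrightarrow{d}\mathcal N\big(0,\beta\phi(z_p)^2\big),\qquad\sqrt n(U_1-p)\xrightarrow{d}\mathcal N(0,\beta\nu).$$
The means of $e^{ax}$ under these two laws are the claimed limits. It remains to prove uniform integrability.

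Since $g^2$ is convex, Theorem 3.1(b) reduces this to bounding $\mathbb Eg(U_1)^2/g(p)^2$. We have $g(p)\ge p$ and $g\le|\mathcal Y|^n$. The event $U_1>u_0$ requires at least $J+1-j\ge\alpha J-1$ uniform variables to exceed $u_0$. It therefore contributes at most
$$p^{-2}\,|\mathcal Y|^{2n}\,2^J(1-u_0)^{\alpha J-1},$$
which tends to zero for a fixed $u_0$ close enough to one. On the complement, item 3 gives $g(U_1)/g(p)\le C\exp(C\sqrt n\,|U_1-p|)$. This has bounded second moment by eq. 12.

**The lower bound.** Let $\Gamma$ be valid, and abbreviate $w_n(\sqrt n(V-p))$ to $w_n$. By eqs. 2 and 14,
$$\mathbb E|\Gamma|/g(p)=(a+o(1))\sqrt n\,\mathbb E[\chi w_n].$$
We may restrict to a subsequence on which this is bounded. Since $w_n\ge1$ when $V>p$, and $\mathbb E\Delta\ge0$, we have
$$\mathbb E|\Delta|\le2\,\mathbb E\Delta_+\le2\,\mathbb E[\chi w_n]\to0.$$
Apply Lemma C.1 with $s=\sigma\sqrt\beta$. It gives
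$$\liminf\sqrt n\,\mathbb E[\Delta\Lambda]\ge s\sqrt\beta\,\phi(z_p)=s^2/a.\tag{15}$$

Let $\mu=e^{s^2/2}$, and write
$$\chi w_n=Iw_n+\Delta(w_n-\mu\Lambda)+\mu\Delta\Lambda.\tag{16}$$
By eq. 14, $\sqrt n\,\mathbb E[Iw_n]\to1/a$. For the middle term, the sign of $\Delta$ and the independence of $V$ and $\Lambda$ give
$$\sqrt n\,\mathbb E[\Delta(w_n-\mu\Lambda)]\ge-\mathbb E\,\Xi_n(\mu\Lambda),$$
where
$$\Xi_n(\lambda)=\int_{y>0}(\lambda-w_n(y))_+\,dy+\int_{y\le0}(w_n(y)-\lambda)_+\,dy.$$
By items 1 and 2, $\Xi_n(\lambda)\to(\lambda\log\lambda-\lambda+1)/a$ uniformly on bounded subsets of $[0,\infty)$, and $\Xi_n(\lambda)\le C(1+\lambda^{3/2})$. Also, $\mathbb E\Lambda^2$ is bounded, and since $\theta\to0$,
$$\mathbb E[\Lambda\log\Lambda]=m\,\mathbb E[(1-\theta h)\log(1-\theta h)]\to s^2/2.$$
It follows that $\mathbb E\,\Xi_n(\mu\Lambda)\to(\mu s^2-\mu+1)/a$. Combining this with eqs. 15 and 16, we conclude that
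$$\liminf\frac{\mathbb E|\Gamma|}{g(p)}\ge1-(\mu s^2-\mu+1)+\mu s^2=\mu=e^{\beta\sigma^2/2}.\qquad∎$$
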